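# Registration of Noise-Free Surface Samples by Minimal Spanning Trees: Limit Laws and Local Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Hero, Ma and Michel proposed to register two images by minimizing a minimal spanning tree (MST) estimate of the α-Jensen difference. The features in their experiment lie on a surface and have no Lebesgue density. We determine the accuracy of the method for such features. Two independent noise-free samples of comparable size, with $n$ points in total, are drawn from the same distribution on a compact $m$-dimensional surface in $\mathbf R^d$, $2\le m<d$. One sample is displaced by an unknown rigid motion, subject to two identifiability conditions. For edge weights $|e|^\gamma$ with $1\le\gamma<m$, the MST recovers the motion at the faster than parametric rate $n^{-1/2-1/m}$, with a centered Gaussian limit at smooth surfaces. The rate holds uniformly over sufficiently small Lipschitz deformations of a smooth surface, and for $m\ge3$ it is the minimax rate over this class. For $m=2$, the case of planar images, the minimax rate is $1/(n\sqrt{\log n})$. It is attained by the MST with a regularized logarithmic edge weight, which corresponds to the limit $\alpha\to1$.

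## 1 Registration and Indexing

Two images of a scene are each reduced to a cloud of feature vectors, and a family of poses is searched for the one that aligns the clouds. Hero, Ma and Michel [1] rank the poses by an estimate of the α-Jensen difference. For rigid motions this selects the pose at which the MST of the merged clouds is shortest. The method is developed further in [2, 3, 4].

Three questions decide the value of such an index:

1. how far the selected pose is from the true pose;
2. whether another method could do better with the same features;
3. which value of α should be used.

The existing theory concerns the length of the tree at a fixed distribution. It includes bias bounds [1, 5], central limit theorems [6, 7] and laws of large numbers on manifolds [8]. We know of no published convergence rate for the minimizing pose. Related results might suggest a slow rate. For Lebesgue densities in dimension at most eight, the nearest neighbor two-sample test has detection threshold $n^{-1/4}$ [9], whereas Fourier methods register noisy images at the parametric rate [10].

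However, the features used for geo-registration in [1] consist of a position and a grey level, so they lie on a surface. We show that this geometry makes the MST index very accurate. We assume noise-free samples from a common distribution, related by an identifiable rigid motion. For surfaces in a small Lipschitz neighborhood of a smooth surface, we find the minimax rate in every dimension $m\ge2$ and prove that an MST index attains it. At the smooth surface we also find the limit law. The index uses no knowledge of the surface or of the sampling density.

The proof rests on two facts. At the true pose the merged points are exchangeable, so the gradient of the index has mean exactly zero, even on a rough surface. Near the true pose, motion along the surface produces only noise, while motion across it lengthens the edges that join the two samples.

Several ingredients come from earlier work. Differentiation with the optimal tree held fixed is used in [4], and conditioning on the merged sample goes back to Friedman and Rafsky [11]. Our bound on near ties is related to a bound of Aldous, Bordenave and Lelarge [12, Prop. 8]. The local stability argument follows Kesten and Lee [6]. The exponent $1/2+1/m$ is also that of randomized integration of Lipschitz functions, due to Bakhvalov [13].

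## 2 Statistical Framework

### 2.1 Features on a Surface

Let $\widetilde M$ be a smooth embedded $m$-dimensional submanifold of $\mathbf R^d$, $2\le m<d$. Let $M\subset\widetilde M$ be compact and equal to the closure of a connected open subset with Lipschitz, possibly empty, boundary. Let $\mu$ be a probability measure on $M$ with a positive Lipschitz density $f$ with respect to surface measure. The admissible deformations of $M$ are

$$\mathcal C_\delta=\{\Psi=\mathrm{id}+h:\ h:M\to\mathbf R^d,\ |h(x)|\le\delta,\ |h(x)-h(x')|\le\delta|x-x'|\}.$$

Let $\mathcal G$ be a closed group of rigid motions of $\mathbf R^d$, of dimension $k\ge1$. Identify its Lie algebra with $\mathbf R^k$, and write $T_\theta=\exp\theta$ and $\xi_\theta(x)=\frac{d}{dt}T_{t\theta}x|_{t=0}$. For $x\in M$, let $\xi_\theta^\parallel(x)$ and $\xi_\theta^\perp(x)$ be the components tangent and normal to $M$. We assume throughout:

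- **(I1)** No element of $\mathcal G$ other than the identity preserves $\mu$.
- **(I2)** For $\theta\ne0$, the field $\xi^\perp_\theta$ does not vanish identically on $M$.

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$, where $n=n_0+n_1$ and $n_0/n\to\beta\in(0,1)$. For unknown $\Psi\in\mathcal C_\delta$ and $T_*\in\mathcal G$ we observe

$$\mathcal Z_0=\{\Psi(X_i):i\le n_0\},\qquad \mathcal Z_1=\{T_*^{-1}\Psi(X_i):i>n_0\}.$$

In particular, no point of one sample has a counterpart in the other. Errors are measured by $\|T-\mathrm{id}\|=\max_{|x|\le1}|Tx-x|$, which is comparable to $|\theta|$ when $T=T_\theta$ and $\theta$ is small.

### 2.2 The α-Jensen Difference Index

For an increasing edge weight $\psi$ define

$$L(T)=\sum_{e\in\mathrm{MST}(\mathcal Z_0\cup T\mathcal Z_1)}\psi(|e|), \tag{1}$$

and let $\hat T$ be any measurable minimizer over $\mathcal G$. We consider two weights, each with a rate $\epsilon_n$:

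- **(P)** $\psi(r)=r^\gamma$ with $1\le\gamma<m$, and $\epsilon_n=n^{-1/2-1/m}$;
- **(L)** $m=2$, $\psi(r)=\log(r^2+n^{-3/2})$, and $\epsilon_n=1/(n\sqrt{\log n})$.

The marginal entropy estimates are unchanged by rigid motions. Hence in case (P), $\hat T$ minimizes the estimated α-Jensen difference of [1] with $\alpha=1-\gamma/d$. Case (L) is a regularized form of the limit $\gamma\to0$, that is, $\alpha\to1$.

## 3 Accuracy of the MST Index

### 3.1 Rate of Convergence

The following is proved in Appendices A–C.

**Proposition 1** *Under the assumptions of Section 2, in either case (P) or (L), there is $\delta>0$ such that*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{\Psi\in\mathcal C_\delta,\,T_*\in\mathcal G}P\Big(L(T)\le L(T_*)\text{ for some }T\in\mathcal G\text{ with }\|TT_*^{-1}-\mathrm{id}\|\ge K\epsilon_n\Big)=0 .$$

*In particular $\|\hat TT_*^{-1}-\mathrm{id}\|=O_P(\epsilon_n)$ uniformly over $\mathcal C_\delta$.*

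Thus the true pose is ranked ahead of all poses whose error is much larger than $\epsilon_n$, however many of them the database contains.

### 3.2 Limit Distribution

Set $\gamma=0$ in case (L), and define symmetric $k\times k$ matrices by

$$u^TAu=\int_M|\xi_u^\perp|^2f^{1+(2-\gamma)/m},\qquad u^TVu=\int_M|\xi_u^\parallel|^2f^{1+(2-2\gamma)/m}. \tag{2}$$

By (I2), $A$ is positive definite. Add the origin to a unit Poisson process in $\mathbf R^m$. Write $z\sim0$ if $0z$ is an edge of the minimal spanning forest, meaning that no path of shorter edges joins $0$ to $z$. In case (P) put

$$c_\gamma=\frac{E\big|\sum_{z\sim0}|z|^{\gamma-2}z\big|^2}{m\,\big(E\sum_{z\sim0}|z|^{\gamma-2}\big)^2}.$$

This constant is finite, and it is positive because the origin is a leaf with positive probability. In case (L) put $c_0=1/\pi$. The following is proved in Appendix D.

**Proposition 2** *Under the assumptions of Section 2, let $\Psi=\mathrm{id}$, or more generally let $\Psi\in\mathcal C_{\delta_n}$ with $\delta_n\to0$. In either case (P) or (L), with probability tending to one $\hat TT_*^{-1}=T_{\hat\theta}$ for a small $\hat\theta$, and*

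$$\epsilon_n^{-1}\hat\theta\ \Longrightarrow\ N\Big(0,\ \frac{c_\gamma}{\beta(1-\beta)}\,A^{-1}VA^{-1}\Big). \tag{3}$$

Curvature, boundary and non-uniform sampling produce no asymptotic bias. The covariance is smallest at $\beta=1/2$.

### 3.3 Comparison with All Estimators

Let $\epsilon_n^*=n^{-1/2-1/m}$ for $m\ge3$, and $\epsilon_n^*=1/(n\sqrt{\log n})$ for $m=2$. The following is proved in Appendix E.

**Proposition 3** *In the model of Section 2, for every $\delta>0$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde T}\ \sup_{\Psi\in\mathcal C_\delta,\,T_*\in\mathcal G}P\big(\|\tilde TT_*^{-1}-\mathrm{id}\|\ge c\,\epsilon_n^*\big)\ge\tfrac14 .$$

*The infimum is over all $\mathcal G$-valued estimators, which may use $M$, $f$ and $\delta$.*

Together, Propositions 1 and 3 show that $\epsilon_n^*$ is the minimax rate over $\mathcal C_\delta$ for every sufficiently small fixed $\delta$, and that an MST index attains it.

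### 3.4 Selection of α

For $m\ge3$ every $\gamma\in[1,m)$ gives the optimal rate, and the choice affects only the covariance in (3). For $m=2$ and $V\ne0$, every fixed $\gamma\in[1,2)$ loses a factor $\sqrt{\log n}$, which the logarithmic weight recovers.

An informal count explains why two dimensions are special. About $n^2r^m$ pairs of points lie at distance of order $r$. Below the typical spacing, each such pair locates one surface relative to the other to within $r$. The information at scale $r$ is therefore of order $n^2r^{m-2}$. When $m=2$ all these scales contribute equally, and the logarithmic weight uses them equally.

## 4 Application to Geo-Registration

Let $I$ be a smooth grey level function on a neighborhood of a closed rectangle $\Omega$. Take features $(x,I(x))$ with $x$ uniform on $\Omega$, and let $\mathcal G$ be the rigid motions of the image plane. Then $m=2$, $d=3$ and $\xi_u=(b_u(x),0)$ for a planar velocity field $b_u$. The quantities in (2) are

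$$f=\frac{1}{|\Omega|\sqrt{1+|\nabla I|^2}},\qquad|\xi_u^\perp|^2=\frac{(b_u\cdot\nabla I)^2}{1+|\nabla I|^2},\qquad|\xi_u^\parallel|^2=|b_u|^2-|\xi_u^\perp|^2 .$$

Hence $V$ is positive definite. Condition (I1) says that the image has no rigid symmetry, and (I2) says that $b_u\cdot\nabla I\not\equiv0$ for $u\ne0$.

The choice $\alpha=1/2$ made in [1] gives $\gamma=3/2$. By (3) the error is then of exact order $1/n$, although neighboring features are about $n^{-1/2}$ apart. The class $\mathcal C_\delta$ contains small Lipschitz changes of the grey levels and small Lipschitz warps of the image. The lower bound uses the warps.

This model idealizes the experiment in [1], which used stratified sampling, shadows and changes of viewing angle.

## 5 Conclusion

For noise-free samples from a common distribution on a surface, the MST index registers faster than the parametric rate. With a suitable edge weight it is minimax rate optimal over a Lipschitz neighborhood of any smooth surface satisfying (I1) and (I2). The results concern the global minimizer of the index. They do not cover measurement noise, partial overlap or unequal sampling densities, and they do not assert optimality over smoother classes.

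## Appendix A

Here we fix notation and describe the effect of inserting one point into the tree.

Replacing $T$ by $TT_*^{-1}$, we may assume $T_*=\mathrm{id}$. Magnify all lengths by $\ell=n^{1/m}$. The merged points become $p_i=\ell\Psi(X_i)$ for $i\le n_0$ and $p_i=\ell T\Psi(X_i)$ for $i>n_0$. Up to a constant factor or summand, (1) becomes $F(T)=\sum_e\psi(|e|)$, where from now on

$$\psi(r)=r^\gamma\ \text{ in (P)},\qquad\psi(r)=\log(r^2+\eta^2),\quad\eta=n^{-1/4}\ \text{ in (L)}.$$

Write $F(u)=F(T_{u/\ell})$ and $\omega(r)=\psi'(r)/r$. In both cases $|\omega'(r)|\le C\omega(r)/r$. Put

$$\Lambda_t=1\ \text{ in (P)},\qquad\Lambda_t=\log\frac1{\eta+t}\ \text{ in (L)},\qquad\tau=(n\Lambda_0)^{-1/2}.$$

Then $\tau/\ell$ equals $\epsilon_n$ in (P) and $2\epsilon_n$ in (L).

We take $\delta\le1/2$ and $n$ large. Constants $c,C$ do not depend on $n$, $\Psi$ or $u$. Let $S=\ell\Psi(M)$. Since $\Psi$ is bi-Lipschitz, for every $T$, $p$ and $r$,

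$$P(p_i\in B(p,r))\le Cr^m/n. \tag{4}$$

The reverse bound holds with constant $c$ if $i\le n_0$, $p\in S$ and $r\le C\ell$. Any two points of $S$ are joined in $S$ by a path of length at most $C$ times their distance. For $|u|\le1$, every $p_i$ is within $C_0|u|$ of $S$.

Ties between edges are broken by a fixed Borel order on unordered pairs of points. An edge is absent from the MST exactly when it is the largest edge of some cycle. Tree edges at a vertex form angles of at least $60^\circ$, so degrees are bounded by a constant. Let $r_i\le R_i$ be the distances from $p_i$ to its nearest and second nearest neighbors. By (4),

$$P(r_i\le a)\le Ca^m,\qquad P(r_i\le a,\ R_i\le b)\le Ca^mb^m. \tag{5}$$

**Lemma 1** *Let $|u|\le1$, let $p$ be within $C_0$ of $S$, and omit at most two given indices from the sample. There is $\rho(p)\ge1$, determined by $p$ and the retained points, with $P(\rho(p)>t)\le Ce^{-ct^m}$ and the following property.*

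*Take any configuration consisting of the retained points and possibly other points within $C_0$ of $S$. Inserting $p$ adds at most $C$ edges to its MST, all incident to $p$, and deletes at most $C$ edges. All these edges have length at most $\rho(p)$. Each deleted edge is at least as long as the distance from $p$ to its second nearest neighbor.*

*Proof*

Let $C'\ell$ exceed the diameter of the $C_0$-neighborhood of $S$. Call $r\le C'\ell$ bad if some ball of radius $r/8$ centered in $S\cap B(p,Cr)$ contains no retained point of the first sample. Let $\rho(p)$ be the supremum of $8C_0+1$ and the bad radii. The tail bound follows from the reverse of (4), by a union bound over dyadic radii and nets of bounded size.

Let $r>\rho(p)$. Any two points of $B(p,r)$ within $C_0$ of $S$ are joined by a chain through retained points whose steps are shorter than $r$. For $r\le C'\ell$, follow a path in $S$ in steps of $r/4$ and choose a retained point within $r/8$ of each stop. For larger $r$ one step suffices. Hence no tree edge at $p$ is longer than $\rho(p)$.

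By the cycle rule all new edges are incident to $p$, and the number of deleted edges is one less than the degree of $p$. A deleted edge of length $r$ is the largest edge of a cycle through $p$. The two neighbors of $p$ on that cycle lie in $B(p,r)$, which gives the lower bound on $r$. If $r>\rho(p)$, a chain as above would bypass $p$, and the edge could not have been in the old tree. □

Call a sequence *admissible* if $n\to\infty$, $\delta\to0$ and $u\to0$ along it, with arbitrary $\Psi\in\mathcal C_\delta$.

**Lemma 2** *Along an admissible sequence, condition on $X_i=x$, an interior point of $M$. The edges at $p_i$ converge in law to the edges at the origin in the minimal spanning forest of $\Pi\cup\{0\}$, where $\Pi$ is Poisson of intensity $f(x)$ on the tangent plane. In the limit their other endpoints belong to the first sample independently with probability $\beta$. With probability tending to one, inserting $p_i$ adds and deletes the same pairs of indices at $u$ as at $0$.*

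*Proof*

In bounded windows, the labeled points $p_j-p_i$, $j\ne i$, converge to $\Pi$ with independent labels. The convergence is joint at $u$ and at $0$, with the same limit.

The $r$-graph joins points at distance at most $r$. Fix $t$ and take $b>2t$. Let $E_b$ be the event that, for some $r\le t$, the $r$-graph on $\Pi\cap B(0,b)$ has two components that both meet $B(0,r)$ and both leave $B(0,b-t)$. These events decrease in $b$.

Suppose they all occur. Pass to a monotone sequence of the corresponding radii, with limit $r_*$. By local finiteness there are two infinite components, either in the $r_*$-graph or in the graph of edges strictly shorter than $r_*$. Alexander [14] proved that, almost surely, the Poisson $r$-graph has at most one infinite component simultaneously for all $r$. This excludes the first alternative. The second then requires an edge joining two infinite components of the graph of shorter edges. That has probability zero, by the Mecke formula and uniqueness at each fixed radius. Thus $P(E_b)\to0$.

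Now run Kruskal's algorithm on the sample without $p_i$. The edge $p_iq$ is added on insertion exactly when, at its length, the component of $q$ contains no point nearer to $p_i$. An old edge is deleted exactly when it merges two components that each contain a point closer to $p_i$ than the length of that edge.

Suppose that $\rho(p_i)\le t$ and that the sample analogue of $E_b$ fails. After every step of length $r\le t$, the partition of the points of $B(p_i,r)$ into components is the same whether or not points outside $B(p_i,b)$ are used. The added and deleted edges are therefore determined by finitely many comparisons of distances in that ball. In the limit these comparisons are almost surely strict, so they are stable under small perturbations. Let $n$, then $b$, then $t$ tend to infinity. □

Finally we compute the gradient. Put $\zeta_w(p)=\xi_w(p/\ell)$. Rigidity gives

$$(p-q)\cdot(\zeta_w(p)-\zeta_w(q))=0. \tag{6}$$

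Let $\phi_i=\sum_{j\sim i}\omega(|p_i-p_j|)(p_i-p_j)$, the sum being over tree neighbors. Define $D(u)\in\mathbf R^k$ by

$$w\cdot D(u)=\sum_{i>n_0}\zeta_w(p_i)\cdot\phi_i=\sum_{i\le n_0<j,\ i\sim j}\omega(|p_j-p_i|)\,(p_j-p_i)\cdot\zeta_w(p_i). \tag{7}$$

On $|u|\le1$ the function $F$ is Lipschitz with a deterministic constant, and it is a minimum over trees. Where it is differentiable and the points are distinct, its gradient is that of any minimizing tree. Hence, for almost every $u$, almost surely

$$\nabla F(u)=J(u)^TD(u),\qquad J(u)=I+O(|u|/\ell), \tag{8}$$

where the deterministic matrix $J$ comes from the differential of the exponential map.

## Appendix B

Here we compute the mean gradient. In case (P) put $a=\gamma E\sum_{z\sim0}|z|^{\gamma-2}$, and in case (L) put $a=4\pi$. Let $H=\beta(1-\beta)aA$.

**Lemma 3** *We have $ED(0)=0$. Along every admissible sequence,*

$$ED(u)=n\Lambda_{|u|}\big(Hu+o(|u|)\big)+O(n^{-1}).$$

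*Proof*

Fix a unit vector $w$. Let $y=\ell\Psi(x)$ be one point of the first sample and $z$ one point of the second. Let $\mathcal Y$ be the other $n-2$ points, and define

$$\Phi(y,z)=\omega(|z-y|)\,(z-y)\cdot\zeta_w(y)\ \mathbf 1\{yz\in\mathrm{MST}(\mathcal Y\cup\{y,z\})\}.$$

By (7), $w\cdot ED(u)=n_0n_1E\Phi(y,z)$. By (6), $\Phi$ is antisymmetric. Hence, if $z'$ has the law of $y$ and is independent of $(y,\mathcal Y)$,

$$E\Phi(y,z')=0. \tag{9}$$

This proves the first assertion. For the second we evaluate $n_0E[\Phi(y,z)-\Phi(y,z')]$, with error $o(\Lambda_{|u|}|u|)+O(n^{-2})$. In case (L) we have $\Lambda_{|u|}\to\infty$, so errors $O(|u|)$ are acceptable there.

*Coupling.* Let $\theta=u/\ell$, and let $\pi$ be the nearest point projection onto $\widetilde M$. The map $\pi\circ T_\theta$ is $C|\theta|$-close to the identity in $C^1$. Since $f$ and $\partial M$ are Lipschitz, it changes $\mu$ by at most $C|\theta|$ in total variation.

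We may therefore take $z=\ell T_\theta\Psi(X)$ and $z'=\ell\Psi(X')$, where $X$ and $X'$ have law $\mu$ and $X'=\pi(T_\theta X)$ outside an event of probability $C|\theta|$. By (4) and Lemma 1, $n_0E|\Phi(y,p)|\le C$ for every fixed $p$ within $C_0$ of $S$. Thus the exceptional event contributes $O(|u|/\ell)$.

Let $\rho=\rho(y)$, computed from $\mathcal Y$. The event $\rho>\log n$ contributes $O(n^{-2})$, and we discard it. Put

$$\nu=z-z',\qquad r=|z'-y|,\qquad\kappa=C(\delta+\ell^{-1}\log n)\to0 .$$

We have $|\nu|\le C|u|$, so only $r\le2\rho$ matters. Now $T_\theta X-X'=\xi^\perp_\theta(X)+O(|\theta|^2)$, and the terms involving $h$ contribute $O(\delta|\theta|)$ to $\nu/\ell$. Therefore

$$\nu=\xi_u^\perp(x)+O(\kappa|u|). \tag{10}$$

Fix a large constant $C_1$. By (4), the region $r<C_1|u|$ contributes $O(|u|^{m+\gamma-1})$ in (P) and $O(|u|)$ in (L). Both are acceptable. From now on $r\ge C_1|u|$, so that $|\nu|\le r/2$.

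*Geometry.* Extend $h$ beyond $M$ with the same Lipschitz constant. Then $S\cap B(y,C\log n)$ lies in the image of a ball of the tangent plane at $x$ under a map $v\mapsto y+v+g(v)$, where $g(0)=0$ and $g$ is $\kappa$-Lipschitz. In the coordinate $v$, the law of $z'$ has density at most $C/n$.

Along each ray from $v=0$, the distance to $y$ increases at rate at least $1/2$. Similarly, let $e$ be a unit vector whose tangential part has length at least $1/2$. In the direction of that part, $e\cdot z'$ increases at rate at least $1/4$. By Fubini's theorem, for $s\le C\log n$ and any real $b$,

$$nP(r\le s,\ |r-b|\le t\mid y)\le Cs^{m-1}t,\qquad nP(r\le s,\ |e\cdot z'-b|\le t\mid y)\le Cs^{m-1}t. \tag{11}$$

The normal part of $z'-y$ is at most $C\kappa r$. Hence (10) gives

$$\big||z-y|-r\big|\le C|u|\,(\kappa+|u|/r). \tag{12}$$

*Changes of the tree.* For $q\in\mathcal Y$, let $b(q)$ be the least possible length of the longest edge of a path from $y$ to $q$ in $\mathcal Y\cup\{y\}$. It does not depend on $z$. By the cycle rule, $yz$ is a tree edge if $|z-y|$ is less than

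$$\min_{q\in\mathcal Y}\max\{b(q),|z-q|\},$$

and is not a tree edge if $|z-y|$ is greater. So the indicators in $\Phi(y,z)$ and $\Phi(y,z')$ can differ only if, for some $q\in\mathcal Y\cap B(y,6\rho)$,

(a) $b(q)$ lies between $r$ and $|z-y|$, endpoints included, or

(b) the segment $zz'$ meets the hyperplane bisecting $y$ and $q$.

Such a change costs at most $Cr\omega(r)$. We bound $n$ times its expected cost, first conditionally on $y$ and $\mathcal Y$.

In case (a), $b=b(q)$ is comparable to $r$, and $c|u|\le b\le3\rho$. By (11) and (12), the cost for each $q$ is at most

$$Cb^m\omega(b)\,|u|\,(\kappa+|u|/b).$$

In (P) this is at most $C\rho^C|u|(\kappa+|u|)$, because $m+\gamma\ge3$. In (L) it is at most $C|u|$.

In case (b), put $d_q=|q-y|$. The event that some $d_q$ is less than $C_1|u|$ has probability $O(|u|^2)$. On it the conditional cost is at most $C\rho^C$, so it contributes $O(|u|^{3/2})$ by Hölder's inequality.

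Otherwise, $e=(q-y)/d_q$ has normal part at most $C(\kappa+|u|/d_q)\le1/2$. By (10), $z'$ is within

$$t_q=C|u|\,(\kappa+|u|/d_q)$$

of the bisector. Also $r\ge d_q/4$. By (11) the cost is at most $C\rho^Ct_q$ in (P). In (L), summing over dyadic values of $r$, it is at most $C|u|\log(C\rho/d_q)$.

By (4), the sum of $1+d_q^{-1}$ over $q\in\mathcal Y\cap B(y,s)$ has $L^{3/2}$ norm at most $Cs^m$ for $s\ge1$. Sum the bounds over $q$, and use Hölder's inequality and the tail of $\rho$. The changes of the tree contribute $O(|u|(\kappa+|u|^{1/2}))$ in (P) and $O(|u|)$ in (L). Both are acceptable.

*Changes of edge length.* By (10), (12) and the bound on $\omega'$,

$$\big[\omega(|z-y|)(z-y)-\omega(r)(z'-y)\big]\cdot\zeta_w(y)=\omega(r)\Big[\xi_u^\perp(x)\cdot\xi_w^\perp(x)+O\big(|u|(\kappa+|u|/r)\big)\Big].$$

This is multiplied by the indicator that $yz'$ is a tree edge. Given $y$ and $z'$, that event has probability at most $Ce^{-cr^m}$. By (4), the remainder contributes $O(\kappa|u|+|u|^2\log(1/|u|))$ in (P) and $O(\kappa\Lambda_{|u|}|u|+|u|)$ in (L). The discarded events may be restored in the main term at an acceptable cost.

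It remains to evaluate

$$W_n(x)=n_0E\big[\omega(r)\,\mathbf 1\{yz'\text{ is a tree edge},\ r\ge C_1|u|\}\ \big|\ x\big].$$

The same bounds give $W_n(x)\le C\Lambda_{|u|}$. Let $x$ be interior.

In (P), note that $\mathcal Y\cup\{y,z'\}$ is a sample with sizes $n_0+1$ and $n_1-1$. By exchangeability, $W_n(x)$ is, up to $o(1)$, the expected sum of $\omega(|e|)$ over the tree edges from $y$ to the first sample. This sum is uniformly integrable by (5) and Lemma 1. Lemma 2 and scaling give $W_n(x)\to\beta af(x)^{(2-\gamma)/m}$.

In (L), we have $n_0P(r\le s\mid x)=(1+o(1))\beta\pi f(x)s^2$ uniformly in $s\le1$. Given $z'$, the edge is present with probability $1-O(r^2)$, since nearest neighbor edges belong to the tree. Therefore

$$W_n(x)=(1+o(1))\,\beta f(x)\int_{C_1|u|}^1\frac{4\pi s\,ds}{s^2+\eta^2}+O(1)=\big(\beta af(x)+o(1)\big)\Lambda_{|u|}.$$

Integrate $W_n\,\xi_u^\perp\cdot\xi_w^\perp$ against $\mu$ and multiply by $n_1$. □

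## Appendix C

Here we establish Proposition 1.

### C.1 Exclusion of Distant Poses

**Lemma 4** *For each $u_0\in(0,1)$ there is $\delta>0$ with the following property. With probability tending to one uniformly over $\mathcal C_\delta$, we have $F(T)>F(\mathrm{id})$ for all $T\in\mathcal G$ outside $U_n=\{T_{u/\ell}:|u|<u_0\}$.*

*Proof*

Let $F^*(T)=\sum_e\psi(\min\{|e|,\log n\})\le F(T)$. By Lemma 1, $F^*(\mathrm{id})=F(\mathrm{id})$ with probability tending to one. Let $K_r$ be the number of components of the $r$-graph. Exactly $K_r-1$ tree edges are longer than $r$, so

$$\frac{F^*(T)}{n-1}=\psi(1)+\int_0^{\log n}\Big(\frac{K_r-1}{n-1}-\mathbf 1\{r<1\}\Big)\psi'(r)\,dr. \tag{13}$$

Changing one point changes $K_r$ by at most $C$, and hence $F^*$ by at most $C\log^Cn$. Outside a fixed compact subset of $\mathcal G$ the samples are far apart, and $F^*$ does not depend on $T$. On that subset $F^*$ is $n^C$-Lipschitz. The bounded differences inequality [15] and a net of polynomial size give $\sup_T|F^*(T)-EF^*(T)|=o_P(n)$, uniformly in $\Psi$.

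It therefore suffices to find $c,\delta>0$ with $EF^*(T)-EF^*(\mathrm{id})\ge cn$ for all large $n$, all $\Psi\in\mathcal C_\delta$ and all $T\notin U_n$. If this fails, there is a sequence with $n\to\infty$, $\delta\to0$ and $T_n\notin U_n$ along which

$$\limsup\ n^{-1}\big(EF^*(T_n)-EF^*(\mathrm{id})\big)\le0. \tag{14}$$

We may assume that $T_n$ converges to some $T$ or leaves every compact set.

We use the identity $K_r=\sum_i1/N_i(r)$, where $N_i(r)$ is the size of the component of $p_i$. Let $Q(s)$ be the mean reciprocal size of the component of an added origin in the $1$-graph of a Poisson process of intensity $s$ in $\mathbf R^m$. Components with more than $b$ points contribute at most $1/b$ to such a mean. Hence local convergence gives, at the identity,

$$EK_r/n\to\int Q(fr^m)\,d\mu .$$

For every pose $0\le1-EK_r/n\le Cr^m$. At the identity, Lemma 1 also gives $E(K_r-1)\le Cne^{-cr^m}$. Thus dominated convergence applies to the mean of (13) at the identity, and Fatou's lemma applies at $T_n$. At the identity the mean of the integral in (13) tends to $\int_Mf\,\Gamma(f)$, where

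$$\Gamma(\lambda)=\int_0^\infty\big(Q(\lambda r^m)-\mathbf 1\{r<1\}\big)\psi'(r)\,dr,$$

with $\eta=0$ in case (L). By scaling, $\Gamma(\lambda)=c\lambda^{-\gamma/m}-1$ with $c>0$ in (P), and $\Gamma(\lambda)=\Gamma(1)-\log\lambda$ in (L). In both cases $\lambda\Gamma(\lambda)$ is strictly concave and vanishes at zero.

Suppose $T_n\to T$. Extend $f$ by zero and put $\bar f=\beta f+(1-\beta)f\circ T^{-1}$ on $M\cup TM$. Almost every point $x$ of this union lies on neither boundary. At almost every point of $M\cap TM$ the two tangent planes agree.

Take a sample point whose unmagnified position tends to such an $x$. Project all sample points in a slowly shrinking neighborhood of $x$ onto the tangent plane. Projection shortens distances, so it can only enlarge components. Around the chosen point, the magnified projections converge to a Poisson process of intensity $\bar f(x)$. Therefore

$$\liminf E[1/N_i(r)\mid X_i]\ge Q(\bar f(x)r^m). \tag{15}$$

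By Fatou's lemma, the mean of the integral in (13) has lower limit at least $\int\bar f\,\Gamma(\bar f)$. If $T\ne\mathrm{id}$, this exceeds $\int f\,\Gamma(f)$ by strict concavity and (I1), contradicting (14). If $T_n$ leaves every compact set, the same argument applies with two disjoint copies of $M$.

Finally let $T=\mathrm{id}$, so that $\bar f=f$. Write $T_n=T_{\theta_n}$ with $\theta_n\to0$ and $\ell|\theta_n|\ge u_0$. We may assume $\theta_n/|\theta_n|\to w$. A point $T_n\Psi(x')$ of the second surface nearest to $\Psi(x)$ satisfies $|x'-x|\le C|\theta_n|$, and

$$T_n\Psi(x')-\Psi(x)=(x'-x)+\xi_{\theta_n}(x)+o(|\theta_n|).$$

The normal part of $x'-x$ is $O(|\theta_n|^2)$. Hence the magnified distance from $\Psi(x)$ to the second surface is eventually at least $r_x=u_0|\xi_w^\perp(x)|/2$. By (I2), $r_x>0$ on a set of positive measure.

Let $i\le n_0$ and $0<r<r_x$. With positive limiting probability, the projected component of $p_i$ consists of $p_i$ and exactly one point of the second sample. On this event the true component is a singleton. So (15) is strict on a set of $(x,r)$ of positive measure, which again contradicts (14). □

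### C.2 Fluctuations of the Gradient

**Lemma 5** *For every $p\ge2$ and $|u|\le1$, $\|D(u)-ED(u)\|_p\le C_p/\tau$.*

*Proof*

We use the moment form of the Efron–Stein inequality [15, Ch. 15]. If $Z$ is a function of independent variables $X_1,\dots,X_n$, and $Z_i'$ is obtained by resampling $X_i$, then

$$\|Z-EZ\|_p\le C_p\Big\|\sum_iE\big[(Z-Z_i')^2\mid X_1,\dots,X_n\big]\Big\|_{p/2}^{1/2}. \tag{16}$$

Let $\Delta_i(u)$ be the change in $D(u)$ caused by inserting $p_i$. By (7) and Lemma 1,

$$|\Delta_i(u)|\le C\rho(p_i)^{\gamma-1}\ \text{ in (P)},\qquad|\Delta_i(u)|\le C/(r_i+\eta)\ \text{ in (L)}.$$

The same bounds apply to the resampled point. Case (P) follows from (16) and Minkowski's inequality.

In case (L), $\sum_i(r_i+\eta)^{-2}$ has mean at most $Cn\Lambda_0$ by (5). Changing one point changes boundedly many $r_i$, and so changes this sum by at most $C\eta^{-2}$. By (16) its fluctuation in every $L^p$ is $O(\sqrt n\,\eta^{-2})=O(n)$. For a resampled point, (4) bounds the conditional mean of the corresponding term by $C\Lambda_0$, whatever the other points are. Thus the right side of (16) is $O(\sqrt{n\Lambda_0})$. □

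### C.3 Proof of Proposition 1

The matrix $H$ is positive definite. By Lemma 3 and (8) there are $u_0\le1/4$ and $\delta>0$ such that, for large $n$, all $\Psi\in\mathcal C_\delta$ and almost all $|u|\le u_0$,

$$u\cdot\nabla EF(u)\ge cn\Lambda_{|u|}|u|^2-|u|.$$

Integrate along rays, using that $\Lambda_t$ is non-increasing. This gives

$$EF(u)-EF(0)\ge cn\Lambda_{|u|}|u|^2,\qquad\tau\le|u|\le u_0. \tag{17}$$

Decrease $\delta$ so that Lemma 4 applies with this $u_0$.

Let $Z=F-EF$ and fix $p>\max(k,2)$. Morrey's inequality states that

$$\sup_{|u|\le t}|Z(u)-Z(0)|\le Ct\Big(t^{-k}\int_{|u|\le t}|\nabla Z|^p\,du\Big)^{1/p}. \tag{18}$$

By Lemma 5 the right side has mean at most $Ct/\tau$. By (17) and Markov's inequality, for $2\tau\le t\le u_0$,

$$P\big(F(u)\le F(0)\text{ for some }t/2\le|u|\le t\big)\le C\,\frac\tau t\,\frac{\Lambda_0}{\Lambda_t}.$$

Sum over $t=2^{-j}u_0\ge K\tau$. In (P) the sum is at most $C/K$. In (L), $\Lambda_t\ge\Lambda_0/3$ for $t\le\sqrt\eta$, so these terms also sum to at most $C/K$. The remaining terms sum to $O(\tau\Lambda_0/\sqrt\eta)=o(1)$. Together with Lemma 4, this establishes Proposition 1. □

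## Appendix D

Here we establish Proposition 2. In case (P) put $\sigma^2=(\gamma^2/m)E|\sum_{z\sim0}|z|^{\gamma-2}z|^2$, and in case (L) put $\sigma^2=4\pi$.

**Lemma 6** *If $\delta\to0$, then $\tau D(0)\Rightarrow N(0,\beta(1-\beta)\sigma^2V)$.*

*Proof*

Fix $w$ and put $s_i=\zeta_w(p_i)\cdot\phi_i$ at $u=0$. By (6), $\sum_is_i=0$. Given the unordered merged sample, the second sample is a uniformly chosen subset of size $n_1$. Hence $w\cdot D(0)$ has conditional mean zero and conditional variance $\frac{n_0n_1}{n(n-1)}\sum_is_i^2$.

Such a sum is asymptotically normal when $n_1/n$ has a limit in $(0,1)$ and $\max_is_i^2/\sum_is_i^2\to0$ [16]. It therefore suffices to prove that, in probability,

$$\tau\max_i|s_i|\to0,\qquad\tau^2\sum_is_i^2\to\sigma^2\,w^TVw. \tag{19}$$

If the second limit is zero, Chebyshev's inequality replaces [16].

In (P) we have $|s_i|\le C\rho(p_i)^{\gamma-1}$, which gives the first limit. Lemma 2, scaling and rotational invariance give $Es_i^2\to\sigma^2w^TVw$. Resampling one point changes boundedly many $s_j$. All of them are at most $C\log^Cn$, outside an event whose probability is smaller than every power of $1/n$. By (16), $\sum_is_i^2$ has variance $O(n\log^Cn)$, and (19) follows.

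In (L) we have $|s_i|\le C/\eta$, which gives the first limit. All edges at $p_i$ other than the nearest neighbor edge contribute $O(1/(R_i+\eta))$ to $s_i$. This is bounded in $L^2$ by (5). Given an interior point $X_i=x$, the second moment of the nearest neighbor term is

$$f(x)\int_{|v|\le1}\frac{4\,(v\cdot\xi_w^\parallel(x))^2}{(|v|^2+\eta^2)^2}\,dv+o(\Lambda_0)=\big(4\pi f(x)|\xi_w^\parallel(x)|^2+o(1)\big)\Lambda_0,$$

where $v$ ranges over the tangent plane. It is at most $C\Lambda_0$ for all $x$. Hence $Es_i^2/\Lambda_0\to\sigma^2w^TVw$. By (16), $\sum_is_i^2$ has variance $O(n\eta^{-4})=O(n^2)=o(\tau^{-4})$, and (19) follows. □

**Lemma 7** *If $\delta\to0$ and $v\in\mathbf R^k$ is fixed, then $\tau\big(D(\tau v)-ED(\tau v)-D(0)\big)\to0$ in every $L^p$.*

*Proof*

By Lemma 5 it suffices to treat $p=2$. Put $u=\tau v$. Since $ED(0)=0$, the Efron–Stein inequality reduces the claim to

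$$E|\Delta_i(u)-\Delta_i(0)|^2=o(\Lambda_0)$$

for an index $i$ in either sample.

In (P), Lemma 2 shows that with probability tending to one the same edges enter $\Delta_i(u)$ and $\Delta_i(0)$. Their lengths are bounded away from zero and infinity in probability, and their endpoints move by $O(|u|)$. So the difference tends to zero in probability. Its square is uniformly integrable by Lemma 1.

In (L), measure $r_i$ and $R_i$ at $0$, and note that $|u|=o(\eta)$. By Lemma 1, each $\Delta_i$ is the contribution of the nearest neighbor edge plus $O(1/(R_i+\eta))$. If the nearest neighbor is the same at $u$ and at $0$, the two contributions differ by at most $C|u|/(r_i+\eta)^2=o(1)/(r_i+\eta)$. Otherwise $R_i-r_i\le C|u|$, and both are $O(1/(R_i+\eta))$. By (5), the second moment is $o(\Lambda_0)+O(1)$. □

*Proof of Proposition 2*

Consider the remainder

$$Y_n(v)=F(\tau v)-F(0)-\tau D(0)\cdot v-\tfrac12v^THv .$$

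Lemma 3 gives $\tau ED(\tau v)\to Hv$ uniformly on compact sets. By (8), Lemmas 5 and 7, and bounded convergence, $E\int_{|v|\le K}|\nabla Y_n|^p\,dv\to0$ for every $K$. Morrey's inequality then shows that $Y_n\to0$ uniformly on compact sets, in probability.

By Proposition 1, $\hat v=\ell\hat\theta/\tau$ is tight. Since $H$ is positive definite and $\tau D(0)$ is tight,

$$\hat v=-H^{-1}\tau D(0)+o_P(1)\ \Longrightarrow\ N\Big(0,\ \frac{\sigma^2}{\beta(1-\beta)a^2}\,A^{-1}VA^{-1}\Big).$$

In (P), $\hat\theta/\epsilon_n=\hat v$ and $\sigma^2/a^2=c_\gamma$. In (L), $\hat\theta/\epsilon_n=2\hat v$ and $4\sigma^2/a^2=1/\pi$. This establishes Proposition 2. □

## Appendix E

Here we establish Proposition 3. We deform the surface at random along the orbits of a one-parameter subgroup, and show that the deformation can hide a small motion of the second sample.

*The prior.* Let $d'\in\{d,d+1\}$ be odd, regard $\mathbf R^d$ as a subspace of $\mathbf R^{d'}$, and put $s=(d'+3)/2$. Take a compactly supported orthonormal wavelet basis $\{\varphi_\lambda\}$ of $L^2(\mathbf R^{d'})$ of class $C^{s+1}$. Let $j(\lambda)\ge0$ be the level, with the scaling functions at level zero. For $v$ in the Sobolev space $H^s$ we have [17]

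$$\sum_\lambda2^{2sj(\lambda)}\langle v,\varphi_\lambda\rangle^2\le C\|v\|_{H^s}^2 .$$

Let the $g_\lambda$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$, and put

$$g=\delta'\sum_\lambda2^{-sj(\lambda)}g_\lambda\varphi_\lambda .$$

Level $j$ contributes at most $C\delta'2^{-j/2}$ to $\|g\|_\infty+\|\nabla g\|_\infty$. Fix a unit vector $w\in\mathbf R^k$ and define

$$\Psi(x)=T_{g(\ell x)w/\ell}\,x .$$

If $\delta'$ is a sufficiently small multiple of $\delta$, then $\Psi\in\mathcal C_\delta$ always.

The square root of the density of $g_\lambda$ has a square integrable derivative. A shift of $g_\lambda$ by $t$ therefore has squared Hellinger distance at most $Ct^2$. Squared Hellinger distance is subadditive over products, and the wavelet series of any $v\in H^s$ converges uniformly. Hence

$$d_{TV}\big(\mathrm{law}(g),\mathrm{law}(g+v)\big)\le C\|v\|_{H^s}/\delta'. \tag{20}$$

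*Two hypotheses.* Compare $T_*=\mathrm{id}$ with $T_*^{-1}=T_{tw/\ell}$. Condition on $X_1,\dots,X_n$ and put $x_i=\ell X_i$. Under the first hypothesis the $i$-th observation is $T_{g(x_i)w/\ell}X_i$. Under the second, $g(x_i)$ is replaced by $g(x_i)+t\mathbf 1\{i>n_0\}$. So (20) bounds the conditional total variation distance between the hypotheses, for any $v$ with $v(x_i)=t\mathbf 1\{i>n_0\}$.

*Interpolation.* Now let $r_i\le R_i$ be the first two neighbor distances among the $x_i$, each truncated at $1$. Let $x_i^*$ be the nearest neighbor of $x_i$. Take a smooth function $\chi$ supported in the open unit ball, with $\chi(0)=1$, and put

$$v_i(x)=\chi\Big(\frac{x-x_i}{R_i}\Big)\Big(1-\frac{(x-x_i)\cdot(x_i^*-x_i)}{|x_i^*-x_i|^2}\Big).$$

Then $v_i(x_j)=\mathbf 1\{i=j\}$, and

$$\|v_i\|_{H^s}^2\le C(R_i/r_i)^2R_i^{d'-2s}=Cr_i^{-2}R_i^{-1}.$$

The open balls $B(x_i,R_i)$ have bounded overlap. Indeed, suppose three of them contain $x$ and have centers in one cone at $x$ of angular diameter less than $60^\circ$. The center farthest from $x$ would then have the other two inside its ball, which is impossible.

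Since $s$ is an integer, bounded overlap shows that $v=t\sum_{i>n_0}v_i$ satisfies

$$\|v\|_{H^s}^2\le Ct^2\sum_ir_i^{-2}R_i^{-1}.$$

By (5), all $r_i$ exceed $1/n$ with probability tending to one. Summing (5) over dyadic $a$ and $b$ gives

$$E\big[r_i^{-2}R_i^{-1};\ r_i>1/n\big]\le C\sum_{1/n\le a\le b\le1}a^{m-2}b^{m-1}\le C\Lambda^*,$$

where $\Lambda^*=1$ for $m\ge3$ and $\Lambda^*=\log n$ for $m=2$.

Take $t=c'(n\Lambda^*)^{-1/2}$, so that $t/\ell=c'\epsilon_n^*$. By (20) and Jensen's inequality, for small $c'$ and large $n$ the two marginal laws of the data are within $1/2$ in total variation.

For any rigid motion $\tilde T$ and $\theta=tw/\ell$,

$$\|\tilde T-\mathrm{id}\|+\|\tilde TT_\theta-\mathrm{id}\|\ge\|T_\theta-\mathrm{id}\|\ge2c\,\epsilon_n^*$$

for some $c>0$. The events that the error is below $c\epsilon_n^*$ under the respective hypotheses are thus disjoint. Under one hypothesis, the error is therefore at least $c\epsilon_n^*$ with probability at least $1/4$. The supremum over $\Psi$ is at least the average over the prior. This establishes Proposition 3. □

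## References

[1] A. O. Hero, B. Ma, and O. Michel, "Alpha-divergence for image indexing and retrieval," manuscript, University of Michigan, July 2001.

[2] B. Ma, A. Hero, J. Gorman, and O. Michel, "Image registration with minimum spanning tree algorithm," in *IEEE Int. Conf. on Image Processing*, 2000.

[3] H. Neemuchwala, A. Hero, and P. Carson, "Image matching using alpha-entropy measures and entropic graphs," *Signal Processing*, vol. 85, 2005.

[4] M. R. Sabuncu and P. Ramadge, "Using spanning graphs for efficient image registration," *IEEE Trans. on Image Processing*, vol. 17, 2008.

[5] Y. Koo and S. Lee, "Rates of convergence of means of Euclidean functionals," *J. Theoret. Probab.*, vol. 20, 2007.

[6] H. Kesten and S. Lee, "The central limit theorem for weighted minimal spanning trees on random points," *Ann. Applied Probab.*, vol. 6, 1996.

[7] S. Chatterjee and S. Sen, "Minimal spanning trees and Stein's method," *Ann. Applied Probab.*, vol. 27, 2017.

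[8] J. A. Costa and A. O. Hero, "Geodesic entropic graphs for dimension and entropy estimation in manifold learning," *IEEE Trans. on Signal Processing*, vol. 52, 2004.

[9] B. B. Bhattacharya, "Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs," *Annals of Statistics*, vol. 48, 2020.

[10] J. Bigot, F. Gamboa, and M. Vimond, "Estimation of translation, rotation, and scaling between noisy images using the Fourier–Mellin transform," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[11] J. H. Friedman and L. C. Rafsky, "Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests," *Annals of Statistics*, vol. 7, 1979.

[12] D. Aldous, C. Bordenave, and M. Lelarge, "Near-minimal spanning trees: a scaling exponent in probability models," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 44, 2008.

[13] N. S. Bakhvalov, "On the approximate calculation of multiple integrals," 1959; English translation in *J. Complexity*, vol. 31, 2015.

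[14] K. S. Alexander, "Simultaneous uniqueness of infinite clusters in stationary random labeled graphs," *Comm. Math. Phys.*, vol. 168, 1995.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration inequalities*, Oxford University Press, 2013.

[16] J. Hájek, "Limiting distributions in simple random sampling from a finite population," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 5, 1960.

[17] Y. Meyer, *Wavelets and operators*, Cambridge University Press, 1992.
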